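\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\begin{document}
\sloppy
\title{On Delay Optimal Secrecy in $n$-Receiver Broadcast Network with Arbitrary Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source broadcasts $n$ messages of equal size over a block erasure channel, one to each of $n$ receivers. Each message must be decoded without error and remain perfectly secret from the other receivers together. The erasures form an arbitrary sequence. Call a block private to a receiver if that receiver alone gets it. When the source knows the current channel state, a message of $R_s$ blocks takes exactly $\lceil R_s\rceil$ private blocks. We show that when the state is fed back one block late, the smallest number that can be guaranteed is $(\ln n+\ln\ln n+O(1))R_s$, provided that $n$ is large and that $R_s$ and the block length exceed a threshold of size $2^{O(n\log\log n)}$. A single linear strategy meets this bound for every receiver on every state sequence. The matching lower bound holds for all zero-error codes, even without secrecy. For independent, symmetric, memoryless erasures, the corresponding factor is known to be at most $\ln n+O(1)$.
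\end{abstract}

\section{Introduction}
The delay of a confidential message depends on when the source learns the state of the channel. Basciftci and Koksal \cite{bk} studied this dependence with no statistical model, for one message sent through two untrusted relays. They found that knowing the future states does not help. They also found that learning each state one block late costs at most the wait for one more unerased block. We ask what the same lateness costs when many confidential messages share the channel.

In our network, a source has a separate message for each of $n$ receivers, and no receiver trusts the others. Each block reaches an arbitrary subset of the receivers, who report their states honestly and publicly. As in \cite{bk}, we compare three kinds of channel state information (CSI) at the source: 1) genie-aided CSI, which gives all states in advance, 2) zero-block delayed CSI, which gives each state just before its block, and 3) one-block delayed CSI, which gives it just after. A block is \emph{private} to a receiver if that receiver gets it and no other does.

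The difficulty is that, with late feedback, the source cannot tell whom to address. Sending every ciphertext to every receiver costs a factor of order $n$. The known ways of doing better combine packets that reached the wrong receivers, and they rely on the channel statistics to supply such packets in matching numbers. An arbitrary sequence gives no such guarantee. A receiver may dominate the channel, disappear, and return for only a few blocks. We prove the following.
\begin{itemize}
\item With genie-aided or zero-block delayed CSI, the optimal delay of a message of $R_s$ blocks is the time of the $\lceil R_s\rceil$-th private block of its receiver (Theorem~\ref{t1}). This simple fact is our benchmark.
\item With one-block delayed CSI, one strategy serves every receiver within $(\ln n+\ln\ln n+5)R_s$ of its own private blocks, on every state sequence, with zero error and perfect secrecy. This holds for large $n$, once $R_s$ and the block length exceed $2^{O(n\log\log n)}$ (Theorem~\ref{t2}).
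\item For large $n$ and $R_s\ge n^2$, no zero-error code with one-block delayed CSI can guarantee fewer than $(\ln n+\ln\ln n-29)R_s$ private blocks. This holds for every block length and does not use secrecy (Theorem~\ref{t2}).
\end{itemize}

\emph{Related Work:}
For memoryless broadcast erasure channels with feedback, Wang \cite{wang} and Gatzianas, Georgiadis and Tassiulas \cite{ggt} give an outer bound for any number of receivers and attain it in several cases, including symmetric channels. The closest work to ours is by Czap, Prabhakaran, Fragouli and Diggavi \cite{czap}, who add the secrecy requirement used here. Suppose the erasures are independent across blocks and receivers, with a common probability $\delta$, and the messages have equal size. Then \cite[Theorem~3]{czap} implies that the asymptotic number of private blocks needed per message block is at most $1+\sum_{j<n}1/j$, and that it tends to this value as $\delta\to1$. Our results show that the leading term $\ln n$ needs no statistical assumption, and that arbitrary sequences add a term $\ln\ln n$.

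For arbitrary schedules, Haeupler, Kim and M\'edard \cite{hkm} show that random linear network coding completes a multicast, with high probability, at the time that is optimal in hindsight. There, every destination wants all the data. For separate messages and arbitrary erasures with late feedback, we know of no earlier guarantee better than a factor of order $n$.

Our proofs use several known ideas. Private blocks supply keys, as in \cite{bk,czap}. The replacement of $j+1$ overheard symbols by $j$ combinations comes from Maddah-Ali and Tse \cite{mat}. We schedule these replacements with Blackwell's approachability argument \cite{blackwell}, applied to the quadratic queue potential of Tassiulas and Ephremides \cite{te}. Such potentials have been used for coded broadcast with memoryless erasures in \cite{aggt}. Combinations that are innovative for all receivers are chosen as in \cite{ssm}. The entropy inequality behind Lemma~\ref{l1} is a conditional form of the outer bound of \cite{wang,ggt}. The new parts are the balancing of the coded queues on every individual sequence, with a deadline for each receiver, and the recursive construction of state sequences that forces the term $\ln\ln n$.

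\section{System Model and Problem Formulation}
There are $n\ge2$ receivers, indexed by $[n]=\{1,\dots,n\}$. In block $t$ the source sends $x^N(t)\in\{0,1\}^N$. The state of the block is a set $s(t)\subseteq[n]$, and receiver $v$ observes
\[
y_v^N(t)=\begin{cases}x^N(t)&\text{if }v\in s(t),\\ \emptyset&\text{otherwise.}\end{cases}
\]
Block $t$ is private to $v$ if $s(t)=\{v\}$. The sequence $\mathbf s=(s(t))_{t\ge1}$ is arbitrary and fixed, and all entropies are computed for a fixed sequence. We write $s^t$ for its first $t$ terms and $Y_v^t$ for the observations of $v$ in the first $t$ blocks. Every receiver knows $s^t$ at the end of block $t$.

The messages $W_1,\dots,W_n$ are independent and uniform on $\{0,1\}^{NR_s}$, where $NR_s$ is a positive integer. A code specifies $x^N(t)$ as a function of the messages, private randomness of the source, and the available CSI. The available CSI is $\mathbf s$ in the genie-aided set-up, $s^t$ in the zero-block delayed set-up, and $s^{t-1}$ in the one-block delayed set-up.

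\begin{definition}
A code is \emph{secret} if, for all $\mathbf s$, $t$ and $v$,
\[
I\big(W_v;(W_u,Y_u^t)_{u\ne v}\big)=0 .
\]
It \emph{achieves delay $D$ for $v$ on $\mathbf s$} if $v$ recovers $W_v$ with probability one from $Y_v^D$ and the states.
\end{definition}

For $r>0$, let $D_v(r,\mathbf s)$ be the index of the $\lceil r\rceil$-th block private to $v$, or $\infty$ if there is no such block.

\begin{definition}
Let $m$ be a positive integer. A code is \emph{$m$-timely} if it achieves delay $D_v(m,\mathbf s)$ for every $v$ and $\mathbf s$ for which this number is finite. The \emph{optimal stretch} $\beta^*=\beta^*(n,N,R_s)$ is the infimum of $m/R_s$ over all secret $m$-timely codes with one-block delayed CSI.
\end{definition}

Our goal is to determine $\beta^*$. The next section shows that it measures the cost of late feedback against the best delay in hindsight.

\section{The Optimal Delay with Genie-Aided and Zero-Block Delayed CSI}
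\begin{theorem}\label{t1}
With genie-aided CSI and with zero-block delayed CSI, the least delay that a secret code achieves for $v$ on $\mathbf s$ is $D_v(R_s,\mathbf s)$. One code attains it for all $v$ and $\mathbf s$.
\end{theorem}

Thus a code of stretch $\beta$ delivers each message no later than a genie could deliver one that is $\beta$ times as long. If the private blocks of a receiver have a positive limiting frequency, the ratio of its delay to the genie-aided delay is asymptotically at most $\beta$ as $R_s$ grows. The proof follows that of \cite[Theorem~1]{bk}.

\begin{proof}
In a block private to $v$, the source sends the next $N$ bits of $W_v$, padded with zeros. In all other blocks it sends zeros. This code is secret and has the stated delay.

Conversely, suppose a secret code achieves delay $D$ for $v$. By secrecy and decodability,
\[
NR_s=H\big(W_v\mid (Y_u^D)_{u\neq v}\big)\le H\big(Y_v^D\mid (Y_u^D)_{u\neq v}\big).
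\]
The right side is at most $N$ times the number of blocks private to $v$ among the first $D$.
\end{proof}

\section{On the Optimal Delay with One-Block Delayed CSI}
We now state the main result. We have not tried to optimize the constants.

\begin{theorem}\label{t2}
There is a threshold $K_0(n)=2^{O(n\log\log n)}$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $R_s\ge K_0(n)$ and $N\ge K_0(n)$, then
\[
\beta^*\le\ln n+\ln\ln n+5,
\]
and a linear code attains this bound.
\item If $R_s\ge n^2$ and $N\ge1$, then every $m$-timely code with one-block delayed CSI, secret or not, satisfies
\[
m/R_s\ge\ln n+\ln\ln n-29 .
\]
\end{enumerate}
\end{theorem}

Part 2 is proved in Section~\ref{lower}. Part 1 follows from a more general statement, which allows the source to choose the content of a block \emph{after} seeing who received it.

\begin{theorem}\label{t3}
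Let $\cS$ be a nonempty family of subsets of $[n]$ and let $\tau\ge2$ be an integer. Put $b=\lceil\log_2n\rceil$, $\F=\F_{2^b}$, and
\begin{gather*}
\kappa=\sum_{j=1}^{\tau-1}\frac1j,\qquad q=(|\cS|+1)\binom{|\cS|+\tau-1}{|\cS|},\\
E=\lceil9\kappa^2\tau^2q\rceil .
\end{gather*}
Let $P\ge4\tau E$ be an integer with $(\kappa+2)Pb\le N$. Fix a rule that declares block $t$ \emph{active} or \emph{void} as a function of $s^t$, such that $s(t)\in\cS$ in active blocks. Give each active block a \emph{payload} $u_t\in\F^P$ that is a function of the messages and $s^t$. Then Algorithm~\ref{alg} uses only one-block delayed CSI and has the following properties on every state sequence.
\begin{enumerate}
\item[(a)] After $T$ active blocks, each receiver can compute the payloads of all active blocks it has received, except possibly the last $\lfloor2T/\tau\rfloor+E$ of them.
\item[(b)] The observations of any set $A$ of receivers are a function of the payloads of the active blocks received by members of $A$, and of a random vector independent of the messages.
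\end{enumerate}
\end{theorem}

The expansion factor $\kappa+2$ equals $\ln\tau+O(1)$ and does not depend on $n$. Each block carries three parts: a fresh key, ciphertext symbols taken from a system of queues, and combinations of a short list that is multicast to everybody. We start the proof by describing these parts.

\begin{proof}[Proof of Theorem~\ref{t3}]
\emph{Items and queues.}
A \emph{type} is a multiset $L$ of states from $\cS$, with $1\le|L|\le\tau$. We write $L(s)$ for the multiplicity of $s$, and $L\pm s$ for $L$ with one copy of $s$ added or removed. The type consisting of $s$ alone is $\langle s\rangle$. A type \emph{covers} $v$ if one of its states contains $v$.

An \emph{item} is a symbol of $\F$ together with a type. It is to be learned by every receiver that its type covers. Items of type $L$ wait in a queue $\cA_L$. When such an item is sent in an active block of state $s$, it keeps its type and moves to a queue $\cB_{L,s}$. Only items with $|L|<\tau$ are sent. If more items are requested from a queue than it holds, the shortfall is filled with new items of value zero. Hence every item taken from $\cB_{L,s}$ is known to all members of $s$.

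Let $M$ be a type with $|M|=j\ge2$. A \emph{merge of type $M$} takes $M(s)$ items from $\cB_{M-s,s}$ for each distinct state $s$ of $M$. If their values are $z_1,\dots,z_j$, it replaces them by the $j-1$ items
\[
z_2-z_1,\ \dots,\ z_j-z_1
\]
of type $M$, which enter $\cA_M$.

\emph{Actions.}
An \emph{action} $a$ consists of nonnegative sending rates $\alpha_L$ and merging rates $\mu_M$ such that, for $1\le j<\tau$,
\begin{equation}\label{action}
\sum_{|L|=j}\alpha_L=\frac1j,\qquad\sum_{|M|=j+1}\mu_M=\frac1{j(j+1)} .
\end{equation}
Let $Q$ be the vector of the lengths of the queues $\cA_L$ and $\cB_{L,s}$ with $|L|<\tau$. It has at most $q$ coordinates. For $s\in\cS$, the \emph{drift} $\Delta(a,s)$ is the vector with coordinates
\begin{align*}
\cA_L,\ |L|=1:&\quad \mathbf 1[L=\langle s\rangle]-\alpha_L,\\
\cA_L,\ |L|\ge2:&\quad (|L|-1)\mu_L-\alpha_L,\\
\cB_{L,s'}:&\quad \alpha_L\mathbf 1[s'=s]-(L(s')+1)\mu_{L+s'} .
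\end{align*}

We claim that for every $Q$ there is an action $a$ with
\begin{equation}\label{safe}
Q\cdot\Delta(a,s)\le0\quad\text{for all }s\in\cS .
\end{equation}
Let $p$ be any distribution on $\cS$. Let $\pi(L)$ be the probability that $|L|$ independent samples from $p$ form the multiset $L$. Then
\[
\alpha_L=\frac{\pi(L)}{|L|},\qquad\mu_M=\frac{\pi(M)}{|M|(|M|-1)}
\]
defines an action $a_p$. It satisfies $\sum_sp(s)\Delta(a_p,s)=0$. For the queues $\cA_L$ this is immediate. For the queues $\cB_{L,s'}$ it follows from the multinomial identity
\[
(L(s')+1)\,\pi(L+s')=(|L|+1)\,\pi(L)\,p(s').
\]
The function $\sum_sp(s)\,Q\cdot\Delta(a,s)$ is affine in each of $a$ and $p$, and both range over compact polytopes. For every $p$, some action makes it zero. By the minimax theorem, a single action makes it nonpositive for every $p$. This proves \eqref{safe}. We fix one such action $a(Q)$ for each $Q$.

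\emph{The common list.}
The active blocks are grouped into \emph{epochs} of $E$ blocks. At the end of an epoch, the values of all queued items are appended to a \emph{common list}, and the queues are emptied. Every block carries $P$ linear combinations of this list. The \emph{deficit} of receiver $v$ is the length of the list minus the rank of the coefficient vectors that $v$ has received in active blocks.

The $P$ coefficient vectors of a block are chosen one at a time. For each $v$, consider the span of its received vectors and the vectors already chosen for this block. The next vector is chosen outside every one of these spans that is a proper subspace. This is possible because $|\F|\ge n\ge2$, so $n$ proper subspaces cannot cover the whole space. Therefore, receiving an active block lowers a deficit by $P$, or to zero if it was smaller than $P$.

All queue lengths and coefficients are functions of the past states, so every receiver knows them.

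\begin{algorithm}
\caption{Encoding with one-block delayed CSI}\label{alg}
\begin{algorithmic}[1]
\State Start with empty queues and an empty common list.
\For{$t=1,2,\dots$}
\State $(\alpha,\mu)\gets a(Q)$
\State Draw a fresh uniform key $k_t\in\F^P$.
\State Send $k_t$, the first $\lfloor P\alpha_L\rfloor$ items of each $\cA_L$ with $|L|<\tau$, and $P$ combinations of the common list.
\State Learn $s(t)$.
\If{block $t$ is active}
\State Remove the sent items from the queues $\cA_L$.
\State Do $\lfloor P\mu_M\rfloor$ merges of each type $M$, $|M|\ge2$.
\State Put the sent items of each type $L$ into $\cB_{L,s(t)}$.
\State Put the symbols of $c_t=u_t+k_t$ into $\cA_{\langle s(t)\rangle}$.
\If{block $t$ ends an epoch}
\State Move all queued items to the common list.
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{action}, a block contains at most $(\kappa+2)P$ symbols, so it fits into $N$ bits.

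\emph{The common list grows slowly.}
Consider one active block, before any end-of-epoch move. Let $O$ and $I$ be the vectors of the numbers of items requested from, and added to, the queues counted in $Q$. The new lengths are $Q'=(Q-O)^++I$, so
\begin{equation}\label{lindley}
\|Q'\|_2^2\le\|Q\|_2^2+\|O\|_2^2+\|I\|_2^2+2Q\cdot(I-O).
\end{equation}
By \eqref{action}, sending and merging each request at most $\kappa P$ items. The additions are $P$ ciphertext symbols, at most $\kappa P$ sent items, and at most $(\kappa-1)P$ merged items with types of size less than $\tau$. Hence $\|O\|_1\le2\kappa P$ and $\|I\|_1\le2\kappa P$. In particular, $\|Q\|_1\le2\kappa PE$ throughout an epoch.

Rounding down never increases a coordinate of $I$, and it lowers each coordinate of $O$ by less than $\tau$. Thus every coordinate of $I-O-P\Delta(a(Q),s(t))$ is at most $\tau$. By \eqref{safe}, \eqref{lindley} and $P\ge4\tau E$,
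\[
\|Q'\|_2^2-\|Q\|_2^2\le8\kappa^2P^2+4\tau\kappa PE\le9\kappa^2P^2 .
\]
An epoch starts with $Q=0$. At its end, therefore,
\[
\|Q\|_1\le\sqrt q\,\|Q\|_2\le3\kappa P\sqrt{qE}\le PE/\tau .
\]
By \eqref{action}, the queues $\cA_M$ with $|M|=\tau$ together gain at most $P/\tau$ items per block. So each epoch appends at most $2PE/\tau$ symbols to the common list.

\emph{Decoding.}
Suppose $v$ knows the symbols appended at the end of some epoch. We show, by downward induction on $|L|$, that $v$ knows every item of that epoch whose type $L$ covers $v$.

Such an item is either appended to the list or consumed by a merge. In the first case, which always applies when $|L|=\tau$, receiver $v$ knows it. In the second case, the merge has a type $M$ that contains $L$, so $M$ covers $v$. By induction, $v$ knows all the differences that the merge produced. Some state $s$ of $M$ contains $v$, and the merge took an item from $\cB_{M-s,s}$, which $v$ knows. This input and the differences determine all inputs of the merge, and the induction is complete.

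In particular, $v$ knows $c_t$ for every active block $t$ of the epoch that it received. It also received $k_t$, so it knows $u_t$.

Now number the active blocks $1,\dots,T$. Measure the deficit of $v$ after each block, before anything is appended. Let $t_0\le T$ be the last block at which the deficit is zero; the first block always qualifies. Then $v$ knows its payloads in all epochs before the one containing $t_0$. At most $E$ further active blocks have index at most $t_0$. Each active block after $t_0$ that $v$ receives lowers its deficit by exactly $P$. At most $2PT/\tau$ symbols have been appended in total, so there are at most $2T/\tau$ such blocks. This proves (a).

\emph{Secrecy.}
The ciphertexts of the active blocks and the keys of the void blocks are jointly uniform and independent of the messages. The second and third parts of every block are functions of the ciphertexts. The only other symbols observed by $A$ are keys. In an active block, the key is $k_t=c_t-u_t$. This proves (b).
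\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}, part 1]
Apply Theorem~\ref{t3} with $\cS$ the family of singletons and
\[
\ell=\lceil\ln n\rceil,\quad\tau=2n(\ell+1),\quad P=\left\lfloor\frac N{(\kappa+2)b}\right\rfloor .
\]
Put $K_0(n)=4\tau E(\kappa+2)b$. Since $q\le(n+1)(e(2\ell+3))^n$, we have $K_0(n)=2^{O(n\log\log n)}$. The assumption $N\ge K_0(n)$ gives $P\ge4\tau E$. Let
\[
m=\left\lceil\Big(1+\frac1\ell\Big)\Big(R_s(\kappa+2)\Big(1+\frac1P\Big)+E\Big)\right\rceil .
\]
A block is active if it is one of the first $m$ private blocks of some receiver. Split each message into pieces of $Pb$ bits, padding with zeros. The payload of the $i$-th private block of $v$ is the $i$-th piece of $W_v$.

There are at most $nm$ active blocks. By (a), at its $m$-th private block receiver $v$ knows an initial run of at least
\[
m-\frac{2nm}\tau-E=\frac{m\ell}{\ell+1}-E\ge R_s(\kappa+2)\frac{P+1}P
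\]
pieces. Since $N<(P+1)(\kappa+2)b$, these pieces contain all $NR_s$ bits of $W_v$. So the code is $m$-timely.

The payloads of the active blocks received by $[n]\setminus\{v\}$ depend only on $(W_u)_{u\neq v}$. By (b), the code is secret. It is linear in the messages and keys.

Finally, $\kappa=\ln\tau+\gamma+o(1)$ as $n\to\infty$, where $\gamma$ is Euler's constant. Uniformly in $R_s,N\ge K_0(n)$,
\begin{align*}
m/R_s&=(1+1/\ell)(\kappa+2)+o(1)\\
&=\ln n+\ln\ln n+3+\gamma+\ln2+o(1),
\end{align*}
and $3+\gamma+\ln2<5$.
\end{proof}

\section{The Lower Bound with One-Block Delayed CSI}\label{lower}
In this section we prove part 2 of Theorem~\ref{t2}. The idea is as follows. Serving a large group of receivers at equal rates already costs a factor of about $\ln n$. A receiver that is close to its deadline and returns only rarely is expensive to serve alongside such a group. The source can guard against this by working ahead, but it must then work ahead for a whole group, since it does not know who will return. We build the state sequence recursively, so that the source faces both costs at once.

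Fix an $m$-timely code with $R_s\ge n^2$. There are countably many finite state sequences, so some value of the source's randomness makes decoding correct on all of them for all messages. Fix that value. For a given finite state sequence, which we call a \emph{history}, all observations are now functions of the messages. We write $Y_v$ for the observations of $v$ so far.

We measure entropy in units of $NR_s$ bits. Then $H(W_v)=1$, and one block has entropy at most $1/R_s$. Put
\[
\beta=m/R_s,\qquad\lambda=\ln n .
\]
We may assume $\beta\le\lambda+\ln\lambda$. A history in which all blocks are private to one receiver shows that $m\ge R_s\ge n^2$. All estimates below are for sufficiently large $n$.

\begin{lemma}\label{l1}
Fix a history, a function $Z$ of the messages, and distinct receivers $v_1,\dots,v_K$. Let $\rho_1,\dots,\rho_K\in[8/\lambda,1]$, put $\sigma_k=\rho_1+\dots+\rho_k$, and assume $\sigma_K\ge1$. Define
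\[
F_k=H\big(W_{v_k}\mid Z,\,Y_{v_1},\dots,Y_{v_k},\,W_{v_1},\dots,W_{v_{k-1}}\big).
\]
The history can be continued, by blocks private to these receivers, so that each $v_k$ gets between $\rho_km$ and $2m$ new blocks and the new values $F_k'$ satisfy
\begin{equation}\label{outer}
\sum_{k=1}^K\frac{F_k-F_k'}{\sigma_k}\le\beta+3 .
\end{equation}
\end{lemma}

\begin{proof}
Append $T=\lceil(1+1/\lambda)m\sigma_K\rceil$ blocks. Independently, make each block private to $v_k$ with probability $\rho_k/\sigma_K$.

Fix the states before one of these blocks. Its input $X$ does not depend on its state. Let $G_k$ be the current tuple of conditioning variables in $F_k$. With probability $\sigma_k/\sigma_K$, the block reaches one of $v_1,\dots,v_k$, and then $F_k$ falls by $I(W_{v_k};X\mid G_k)$. Otherwise $F_k$ is unchanged. Since $G_{k+1}$ contains $(G_k,W_{v_k})$,
\begin{align*}
&\sum_kI(W_{v_k};X\mid G_k)\\
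&\quad=\sum_k\big[H(X\mid G_k)-H(X\mid G_k,W_{v_k})\big]\le H(X).
\end{align*}
Summing over the $T$ blocks, the left side of \eqref{outer} has expectation at most
\[
\frac T{R_s\sigma_K}\le\Big(1+\frac1\lambda\Big)\beta+\frac1{R_s}.
\]

The number of new blocks of $v_k$ is binomial. Its mean lies between $(1+1/\lambda)\rho_km$ and this value plus one, so its variance is at most $2\rho_km$. By Chebyshev's inequality, it deviates from its mean by more than $\rho_km/\lambda$ with probability at most $2\lambda^2/(\rho_km)\le\lambda^3/(4n^2)$. Hence, with probability at least $1-1/\lambda$, all counts lie in the required ranges.

The left side of \eqref{outer} is never negative. So for some outcome with the required counts it is at most
\[
\frac{(1+1/\lambda)\beta+1/R_s}{1-1/\lambda}\le\beta+3 .\qedhere
\]
\end{proof}

The next lemma produces a receiver for which the source has not worked far ahead. Put
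\begin{gather*}
g=\lfloor\sqrt\lambda\rfloor,\qquad\bar d=\lceil\log_2\lambda\rceil,\\
\phi_d(\theta)=4\theta+56+2^{-d}\lambda .
\end{gather*}

\begin{lemma}\label{l2}
Let $0\le d\le\bar d$ be an integer and let $0\le\xi\le1/2$. Fix a history, a set $\Pi$ of $ne^{-\theta}$ receivers that have received nothing, and a function $Z$ of the messages. Assume
\begin{equation}\label{hyp}
\begin{aligned}
\theta&\le(\bar d-d)\ln\big(4g(g+1)\big),\\
H(Z)&\le(\bar d-d)\,g\,(1+2\beta).
\end{aligned}
\end{equation}
The history can be continued, by blocks private to members of $\Pi$, so that some $v\in\Pi$ has between $(1-\xi)m$ and $2m$ private blocks and
\[
H(W_v\mid Z,Y_v)\ge\xi-\phi_d(\theta)/\lambda .
\]
\end{lemma}

\begin{proof}
By \eqref{hyp}, $\theta=O((\ln\lambda)^2)$, so $|\Pi|\ge n^{0.9}$. We use induction on $d$. For $d=0$, the claimed entropy bound is negative. It suffices to give $m$ private blocks to any member of $\Pi$. Now let $d\ge1$.

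\emph{Step 1: receivers close to their deadlines.}
For $1\le i\le g$, put $w_i=1/(i(i+1))$ and $\xi_i=8i/\lambda\le1/2$. Note that
\begin{equation}\label{weights}
\sum_iw_i\le1,\qquad\sum_iw_i\ln(4/w_i)<4 ;
\end{equation}
the second sum, extended to all $i\ge1$, equals $3.43\ldots$. Choose disjoint sets $\Pi_i\subseteq\Pi$ of sizes $\lfloor w_i|\Pi|/2\rfloor$. Writing $|\Pi_i|=ne^{-\theta_i}$, we have $\theta_i\le\theta+\ln(4/w_i)$.

Put $Z_1=Z$. For $i=1,\dots,g$ in turn, apply the lemma with $d-1$, $\xi_i$, $\Pi_i$ and $Z_i$. Call the resulting receiver $v_i$, and put
\[
Z_{i+1}=(Z_i,W_{v_i},Y_{v_i}).
\]
Each such step adds at most $1+2\beta$ to the entropy, so \eqref{hyp} holds in every application. Also $H(Z_{g+1})\le\bar dg(1+2\beta)\le\lambda^2$.

The sets $\Pi_i$ are disjoint, so later applications do not change $Y_{v_i}$. At the end, $v_i$ has at least $(1-\xi_i)m$ private blocks, and
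\begin{equation}\label{old}
H(W_{v_i}\mid Z_i,Y_{v_i})\ge\xi_i-\phi_{d-1}(\theta_i)/\lambda .
\end{equation}

\emph{Step 2: a large group of new receivers.}
At least half of $\Pi$ lies outside the sets $\Pi_i$ and has received nothing. From this part we choose $J=\lfloor|\Pi|/4\rfloor$ receivers $v_{g+1},\dots,v_{g+J}$, one at a time.

Let $W'$ denote the messages of those already chosen in this step. At least $|\Pi|/4$ candidates remain. Their messages are independent given $W'$, so
\[
\sum_{\text{candidates }v}I(W_v;Z_{g+1}\mid W')\le H(Z_{g+1})\le\lambda^2 .
\]
We may therefore choose the next receiver $v$ so that
\begin{equation}\label{new}
H(W_v\mid Z_{g+1},W')\ge1-\eta,\qquad\eta=4\lambda^2/|\Pi| .
\end{equation}

\emph{Step 3: both groups receive together.}
Apply Lemma~\ref{l1} to $Z$ and $v_1,\dots,v_{g+J}$, with $\rho_i=\xi_i$ for $i\le g$ and $\rho_k=1-\xi$ for $k>g$. The initial values $F_k$ are exactly the left sides of \eqref{old} and \eqref{new}.

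Afterwards, each $v_i$ with $i\le g$ has at least $m$ private blocks. It has decoded its message, so $F_i'=0$. For these indices, $\sigma_i=4/(\lambda w_i)$. By \eqref{old} and \eqref{weights},
\begin{align}
\sum_{i\le g}\frac{F_i-F_i'}{\sigma_i}
&\ge\sum_{i\le g}\frac2{i+1}-\frac14\sum_{i\le g}w_i\,\phi_{d-1}(\theta_i)\nonumber\\
&\ge(\ln\lambda-2)-\big(\theta+18+2^{-d-1}\lambda\big).\label{first}
\end{align}

For the new receivers, put
\[
h=\max_{k>g}F_k',\qquad\omega=\sum_{k>g}\frac1{\sigma_k}.
\]
Since $\sigma_g\le5$ and $1-\xi\ge1/2$,
\[
(1-\xi)\,\omega\ge\sum_{j=1}^J\frac1{j+10}\ge\ln\frac{|\Pi|}{44}\ge\lambda-\theta-4 .
\]
In particular, $\omega\ge\lambda/2$. Also $\omega\le2(\lambda+1)$, so $\eta\omega\le1$. By \eqref{new},
\begin{align}
\sum_{k>g}\frac{F_k-F_k'}{\sigma_k}&\ge(1-\eta-h)\,\omega\nonumber\\
&\ge\lambda-\theta-5+(\xi-h)\,\omega .\label{second}
\end{align}
Substituting \eqref{first} and \eqref{second} into \eqref{outer} gives
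\begin{equation}\label{key}
(\xi-h)\,\omega\le(\beta-\lambda-\ln\lambda)+\phi_d(\theta)/2 .
\end{equation}

The term in parentheses on the right is nonpositive, and $\omega\ge\lambda/2$. Hence $h\ge\xi-\phi_d(\theta)/\lambda$. Let $v$ be a new receiver that attains the maximum $h$. It has between $(1-\xi)m$ and $2m$ private blocks. Since conditioning reduces entropy, $H(W_v\mid Z,Y_v)\ge h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}, part 2]
Carry out Steps 1--3 from the empty history, with $d=\bar d$, $\Pi=[n]$, constant $Z$, and $\xi=0$. Then $\theta=0$ and \eqref{hyp} holds. Every new receiver gets at least $m$ private blocks and decodes, so $h=0$. Inequality \eqref{key} becomes
\[
0\le\beta-\lambda-\ln\lambda+\phi_{\bar d}(0)/2 .
\]
Since $\phi_{\bar d}(0)\le57$, we obtain $\beta\ge\ln n+\ln\ln n-29$.
\end{proof}

\section{Conclusion}
We studied the delay of $n$ confidential messages of equal size on a broadcast erasure channel with an arbitrary state sequence. Knowing the current state is as good as knowing the whole sequence. For large $n$ and sufficiently long messages and blocks, learning the state one block late multiplies the guaranteed number of private blocks by $\ln n+\ln\ln n+O(1)$. This factor is achieved with zero error and perfect secrecy on every sequence, and no zero-error code improves it by more than an additive constant. Our strategy is proved to work when the message size and the block length exceed $2^{O(n\log\log n)}$. Whether a logarithmic stretch is possible when both are polynomial in $n$ remains open.

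\end{document}
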